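\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\calF}{\mathcal F}
\newcommand{\calR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\title{The Exact Schedule Region for Last-Iterate Stationarity\\ of Finite-Step Muon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Practical Muon normalizes its momentum with a stabilizer $\eps$ and applies finitely many Newton--Schulz iterations. For learning rates of order $t^{-p}$ and momentum gaps $1-\beta_t$ of order $t^{-q}$, Li and Tan proved last-iterate gradient convergence on smooth, lower-bounded objectives under bounded variance when $3/4<p\le1$ and $2(1-p)<q<2p-1$. We determine exactly which pairs $(p,q)$ guarantee almost-sure convergence, boundary cases included, for matrices with at least two rows and columns and for every noise moment $r\in(1,2]$. With $\eps>0$ and bounded variance, the region is $1/2<p\le1$ and $(1-p)/2<q<p$. With $\eps=0$ it is the smaller region of Li and Tan. Convergence inside these regions also holds in mean square. For stabilized Muon, the supremum of the guaranteed density-one rate exponents rises from $1/8$ to $1/4$, and equals $(r-1)/(3r-2)$ in general. We also show that the restriction $\eta=O(\eps(1-\beta)/L)$ for constant steps and exact gradients has the correct order as $\beta\uparrow1$.
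\end{abstract}

\section{Introduction}\label{sec:intro}

Muon~\cite{jordan} updates a weight matrix along an approximately orthogonalized momentum, and it has been used to train large language models~\cite{moonlight}. Implementations divide the momentum by its Frobenius norm plus a small stabilizer $\eps$, and then run a few quintic Newton--Schulz (NS) iterations. Most nonconvex guarantees for this procedure concern an average of the gradient norms or the smallest of them~\cite{peng,wang,choudhury}.

Li and Tan~\cite{litan} proved that the gradient at the current iterate tends to zero. Their stochastic theorem assumes bounded variance and uses $\eta_t=\eta_0t^{-p}$ and $1-\beta_t=\alpha_0t^{-q}$ with
\begin{equation}\label{eq:old}
 3/4<p\le1,\qquad 2(1-p)<q<2p-1.
\end{equation}
Two features of this result suggest room for improvement. Stochastic gradient descent needs only $1/2<p\le1$~\cite{bt}. Also, for the implemented case $\eps>0$, their decay exponent along a density-one set of iterations stays below $1/8$, half of the usual nonconvex exponent. We ask which restrictions come from the algorithm and which from the analysis.

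\paragraph{Contributions.} We answer this question for all polynomial schedules.
\begin{itemize}
\item \textbf{A larger convergence region.} Let $\eps>0$ and let the noise have a bounded conditional moment of order $r\in(1,2]$. The gradient tends to zero almost surely and in mean square if
\[
 q<p\le1,\qquad p+2(r-1)q>1,\qquad 2p-(2-r)q>1
\]
(Theorem~\ref{thm:main}). Theorem~\ref{thm:general} covers nonpolynomial schedules.

\item \textbf{Matching counterexamples.} For matrices with at least two rows and columns, every other pair $(p,q)$ fails on some instance. We obtain the exact region for $\eps=0$ as well; at $r=2$ it is \eqref{eq:old}. One of the constructions also shows that the constant-step condition of~\cite{litan} is sharp in order (Theorem~\ref{thm:fixed}).

\item \textbf{Sharp density-one exponents.} For each convergent schedule with $p<1$ we find the exact worst-case exponent. Its supremum over schedules is $(r-1)/(3r-2)$ (Theorem~\ref{thm:density}).
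\end{itemize}

\begin{table}[ht]
\centering
\caption{Last-iterate guarantees for finite-step Muon. Every row requires $p\le1$. The last column is the supremum of the density-one exponents.}\label{tab}
\smallskip
\small
\begin{tabular}{@{}llllll@{}}
\toprule
Work & $\eps$ & Moment & Conditions & Necessity & Exponent\\
\midrule
Li--Tan~\cite{litan} & $>0$ & $2$ & $2(1-p)<q<2p-1$ & -- & $1/8$\\
Li--Tan~\cite{litan} & $0$ & $2$ & $2(1-p)<q<2p-1$ & -- & $1/4$\\
\midrule
This work & $>0$ & $2$ & $p>1/2$, $(1-p)/2<q<p$ & proved & $1/4$\\
This work & $>0$ & $r$ & \eqref{eq:Rplus} & proved & $(r-1)/(3r-2)$\\
This work & $0$ & $r$ & \eqref{eq:Rzero} & proved & $(r-1)/(3r-2)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} sets these results beside those of~\cite{litan}. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} fixes notation. Sections~\ref{sec:det} and~\ref{sec:stoch} treat exact and noisy gradients, and Section~\ref{sec:rates} treats rates. The appendices contain the full proofs.

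\section{Related Work}\label{sec:related}

\paragraph{Average- and best-iterate bounds.}
Peng et al.~\cite{peng} and Wang et al.~\cite{wang} prove $O(T^{-1/4})$ average-gradient bounds for the practical quintic. Choudhury et al.~\cite{choudhury} obtain the best-iterate exponent $(r-1)/(3r-2)$ for inexact polar updates; see Liu and Zhou~\cite{liuzhou} for normalized momentum. These results tune the parameters to a horizon $T$. The exponents match dimension-free oracle lower bounds~\cite{arjevani,zhang}.

\paragraph{Last-iterate convergence.}
The closest work is~\cite{litan}, from which we take the model, Lemma~\ref{lem:map} and the density-one criterion. Its proof bounds the norm of the momentum tracking error, following Cutkosky and Mehta~\cite{cm}. Our sufficiency proof for $\eps=0$ is that argument with an $r$th-moment inequality. The case $\eps>0$ requires a different one. We use the near-linearity of the stabilized map at zero, which Beretti et al.~\cite{beretti} exploit near local minimizers and Li and Tan use for local stability. We also sum the correlated noise by parts, a standard device in stochastic approximation~\cite{ky}. For linear methods with $\beta_t\to1$, see Gitman et al.~\cite{gitman}.

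\paragraph{Nonconvergence mechanisms.}
Do, Dereich and Jentzen~\cite{do} show that skewed noise biases Muon at fixed momentum, and clipping has a similar bias~\cite{koloskova}. We determine how fast the bias must vanish. Our second stochastic example borrows the idea of a noise-driven ratchet from physics~\cite{reimann}. With a \emph{fixed} normalizing constant, the NS map is the gradient of a spectral potential~\cite{peyre}. Our deterministic examples use the failure of this property under Frobenius normalization, together with a known method of smooth interpolation~\cite{thg,alm,drori}.

\section{Preliminaries}\label{sec:setup}

\subsection{Objectives, Noise, and Schedules}
We equip $\RR^{m\times n}$ with the Frobenius inner product and norm. Write $g_t=\nabla F(W_t)$ and $G_t=g_t+\zeta_t$. From deterministic $W_1$ and $M_0$, Muon iterates
\begin{equation}\label{eq:muon}
\begin{aligned}
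 M_t&=\beta_tM_{t-1}+(1-\beta_t)G_t,& N_t&=\theta_tM_t+(1-\theta_t)G_t,\\
 D_t&=\Phi_\eps(N_t),& W_{t+1}&=W_t-\eta_tD_t,
\end{aligned}
\end{equation}
where $\Phi_\eps$ is the NS map defined below. The parameters $\eta_t>0$, $\beta_t\in[0,1)$ and $\theta_t\in[\beta_t,1]$ are deterministic. The range of $\theta_t$ includes ordinary momentum ($\theta_t=1$) and Nesterov mixing ($\theta_t=\beta_t$).

\begin{assumption}[Objective]\label{ass:F}
$F$ is bounded below and $\nabla F$ is $L$-Lipschitz for some $L>0$.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
The noise is adapted to a filtration $(\calF_t)$. For given $r\in(1,2]$ and $\sigma>0$, we have $\EE[\zeta_t\mid\calF_{t-1}]=0$ and $\EE[\norm{\zeta_t}^r\mid\calF_{t-1}]\le\sigma^r$.
\end{assumption}

An \emph{instance} consists of such an objective, such a noise process, and an initialization. For $r=2$ these are the instances of~\cite{litan}. Put
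\[
 \alpha_t=1-\beta_t,\qquad \Lambda_t=\eta_t/\alpha_t,\qquad
 \bar\alpha_t=1-\theta_t\beta_t,\qquad \omega_t=\beta_t(1-\theta_t)/\alpha_t .
\]
Then $\alpha_t\le\bar\alpha_t\le\min\{1,2\alpha_t\}$, $\omega_t\in[0,1]$, and
\begin{equation}\label{eq:N}
 N_t=(1-\bar\alpha_t)M_{t-1}+\bar\alpha_tG_t=M_t+\omega_t(M_t-M_{t-1}).
\end{equation}
A \emph{polynomial schedule} is
\begin{equation}\label{eq:schedule}
 \eta_t=\eta_0t^{-p},\quad \alpha_t=\alpha_0t^{-q},\qquad
 \eta_0>0,\quad 0<\alpha_0\le1,\quad p>0,\quad q\ge0.
\end{equation}
The letter $C$ denotes finite constants that do not depend on time and may change between occurrences.

\subsection{Global and Local Estimates for the Newton--Schulz Map}
Fix $J\ge1$ and $\eps\ge0$. Let $P(s)=a_1s+a_3s^3+a_5s^5$ with $(a_1,a_3,a_5)=(3.4445,-4.7750,2.0315)$, and let $\varphi=P^{\circ J}$. The map $\Phi=\Phi_\eps$ keeps the singular vectors of $N$ and replaces each singular value $\varsigma$ by $\varphi(\varsigma/(\norm N+\eps))$, with $\Phi(0)=0$. Define
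\[
 \ell=\inf_{0<s\le1}\frac{\varphi(s)}s,\qquad B=\sup_{0<s\le1}\frac{\varphi(s)}s,\qquad
 \psi(x)=\frac{x^2}{x+\eps},
\]
where $0/0$ is read as $0$.

\begin{lemma}[Global bounds~\cite{litan}]\label{lem:map}
We have $0<\ell\le a_1^J\le B<\infty$ and, for all matrices $N,g,z$,
\begin{gather}
 \frac{\ell\norm N}{\norm N+\eps}\le\norm{\Phi(N)}\le\frac{B\norm N}{\norm N+\eps},\label{eq:radial}\\
 \ip g{\Phi(g+z)}\ge\ell\psi(\norm g)-2B\norm z.\label{eq:align}
\end{gather}
\end{lemma}

Inequality \eqref{eq:align} charges the full norm of the perturbation $z$. With a stabilizer, this charge can be replaced by a signed linear term and a remainder that carries the factor $\norm g$.

\begin{lemma}[Linearized alignment]\label{lem:linear}
Let $\eps>0$, $r\in(1,2]$, $k=a_1^J/\eps$ and $h(g)=g/\max\{1,\norm g\}$. There is $C=C(J,\eps,r)$ such that, for all $g,z$,
\[
 \ip g{\Phi(g+z)}\ge\frac\ell2\psi(\norm g)+k\ip{h(g)}z-C\norm g\norm z^r.
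\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{Limits on Momentum with Exact Gradients}\label{sec:det}

Even without noise, the momentum must not lag too far behind the iterate.

\begin{proposition}[Lag obstruction]\label{prop:lag}
Let $\min\{m,n\}\ge2$ and use \eqref{eq:schedule} with $p\le1$ and $q>0$. Suppose that $q\ge p$, or that $\eps=0$ and $2p-q\le1$. Then some instance with $\zeta_t\equiv0$ has $\limsup_t\norm{g_t}>0$.
\end{proposition}

For constant parameters and exact gradients, Li and Tan prove convergence when $\eta\le\eps(1-\beta)/(4LB)$. They note that the local stability threshold on a quadratic is larger by a factor of order $(1-\beta)^{-2}$. The construction behind Proposition~\ref{prop:lag} shows that their global threshold nevertheless has the right order.

\begin{theorem}[Sharp order of the constant step size]\label{thm:fixed}
There are $C_J<\infty$ and $\beta_J<1$, depending only on $J$, with the following property. Let $\min\{m,n\}\ge2$ and $\eps,L>0$, and fix
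\[
 \beta\in[\beta_J,1),\qquad \theta\in[\beta,1],\qquad \eta\ge C_J\,\eps(1-\beta)/L.
\]
Then some exact-gradient instance with $L$-Lipschitz gradient has $\limsup_t\norm{g_t}>0$.
\end{theorem}

\subsection{Proof Sketch: Ascent along a Momentum Loop}
With exact gradients, $g_t=M_{t-1}+(M_t-M_{t-1})/\alpha_t$. The first-order change of $F$ in one step is therefore
\[
 -\eta_t\ip{M_{t-1}}{D_t}-\Lambda_t\ip{M_t-M_{t-1}}{D_t}.
\]
The second term is an increment of a line integral of $\Phi$ in momentum space. On diagonal $2\times2$ matrices $\Phi$ has nonzero curl, so this term has positive average along a suitable circle. If the momentum goes around the circle fast enough, the gain exceeds the loss from the first term. We prescribe such a motion and then interpolate a lower-bounded objective through the resulting iterates. Appendix~\ref{app:det} gives the details.

\section{The Exact Convergence Region under Stochastic Noise}\label{sec:stoch}

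Noise creates two more obstructions. In both, the iterate climbs a gentle slope, and the height gained allows a lower-bounded objective to contain infinitely many steep descents. In the first, the NS map truncates rare large errors and so biases the update.

\begin{proposition}[Bias obstruction]\label{prop:bias}
Use \eqref{eq:schedule} with $q<p\le1$. Suppose that $\eps>0$ and $p+2(r-1)q\le1$, or that $\eps=0$ and $p+(1-1/r)q\le1$. Then some scalar instance with independent noise has $\limsup_t|g_t|=\infty$ with probability at least $1/2$.
\end{proposition}

In the second, rare errors push the iterate over small barriers that prevent it from sliding back.

\begin{proposition}[Ratchet obstruction]\label{prop:ratchet}
Let $\eps>0$ and use \eqref{eq:schedule} with $q<p\le1$, $p<rq$ and $2p-(2-r)q\le1$. Then some scalar instance with independent noise has $\limsup_t|g_t|=\infty$ with probability at least $1/2$.
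\end{proposition}

Apart from summable learning rates, these three obstructions are the only ones. Define
\begin{align}
 \calR_\eps&=\{(p,q):q<p\le1,\ \ p+2(r-1)q>1,\ \ 2p-(2-r)q>1\}\quad(\eps>0),\label{eq:Rplus}\\
 \calR_0&=\{(p,q):q<p\le1,\ \ p+(1-1/r)q>1,\ \ 2p-q>1\}.\label{eq:Rzero}
\end{align}

\begin{theorem}[Exact region for last-iterate stationarity]\label{thm:main}
Fix $J\ge1$, $\eps\ge0$, $r\in(1,2]$, $\sigma>0$, a schedule \eqref{eq:schedule}, and $\theta_t\in[\beta_t,1]$.
\begin{enumerate}
\item[(a)] If $(p,q)\in\calR_\eps$, then every instance satisfies
\begin{equation}\label{eq:concl}
 \sum_{t\ge1}\eta_t\EE\psi(\norm{g_t})<\infty,\qquad
 \norm{g_t}\to0\ \text{ a.s.},\qquad
 \EE\sup_{s\ge t}\norm{g_s}^2\to0.
\end{equation}
\item[(b)] If $(p,q)\notin\calR_\eps$ and $\min\{m,n\}\ge2$, then some instance has $\limsup_t\norm{g_t}>0$ with probability at least $1/2$.
\end{enumerate}
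\end{theorem}

For $r=2$, stabilized Muon thus admits the whole range $1/2<p\le1$, and any fixed $q\in[1/4,1/2]$ works throughout that range. The inclusion $\calR_0\subset\calR_\eps$ is strict for every $\eps>0$. For $\eps>0$, part (a) is a special case of the next statement.

\begin{theorem}[General schedules]\label{thm:general}
Let $\eps>0$. Suppose that $\sum_t\eta_t=\infty$, that $\alpha_t\to0$, that $\Lambda_t$ is nonincreasing with limit zero, and that
\begin{equation}\label{eq:sums}
 \sum_t\eta_t\alpha_t^{2(r-1)}<\infty,\qquad \sum_t\eta_t^2\alpha_t^{r-2}<\infty.
\end{equation}
Then every instance satisfies \eqref{eq:concl}.
\end{theorem}

These are asymptotic, worst-case statements. The constants in the proof grow as $\eps\downarrow0$. The counterexamples for $p\le1$ have unbounded iterates, and the stochastic ones use time-dependent noise laws. A narrower class of instances may admit more schedules.

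\subsection{Proof Sketch: Cancellation of the Filtered Noise}
Take $r=2$. The NS input is the true gradient plus a lag term and filtered noise of size $\sqrt{\alpha_t}$. Inequality \eqref{eq:align} prices that noise at $\eta_t\sqrt{\alpha_t}$ per step and the lag at $\eta_t\Lambda_t$, which leads to \eqref{eq:old}.

Lemma~\ref{lem:linear} lowers both costs. After summation by parts, its linear noise term costs only $\eta_t^2$. Its remainder costs about $\eta_t\alpha_t\norm{g_t}$, which Young's inequality splits into $\eta_t\alpha_t^2$ and a small part of the descent term. The lag is controlled by the actual update norms, which shrink near stationarity, so it can be absorbed as soon as $\Lambda_t\to0$. This leaves the two sums in \eqref{eq:sums}. Appendix~\ref{app:stoch} contains the proofs for this section.

\section{Sharp Density-One Rates}\label{sec:rates}

Li and Tan show that no pointwise polynomial rate holds in general. Following them, write $x_t=o_{\rm dens}(t^{-\gamma})$ if, for each $c>0$, the set $\{t:x_t>ct^{-\gamma}\}$ has natural density zero. For $(p,q)\in\calR_\eps$ with $p<1$, set
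\[
 \gamma_*=(1-p)/2\quad\text{if }\eps>0,\qquad \gamma_*=1-p\quad\text{if }\eps=0.
\]

\begin{proposition}[Slow trajectories]\label{prop:slow}
For every $\gamma>\gamma_*$, some scalar instance with exact gradients has $|g_t|=t^{-\gamma}$ for all $t$.
\end{proposition}

\begin{theorem}[Exact density-one exponent]\label{thm:density}
If $(p,q)\in\calR_\eps$ and $p<1$, every instance satisfies $\norm{g_t}=o_{\rm dens}(t^{-\gamma_*})$ almost surely. For each $\eps\ge0$, the supremum of $\gamma_*$ over these schedules is $(r-1)/(3r-2)$.
\end{theorem}

For example, with $\eps>0$ and bounded variance, the choice $p=1/2+2\delta$, $q=1/4$ gives $o_{\rm dens}(t^{-1/4+\delta})$ for small $\delta>0$. The corresponding guarantee in~\cite{litan} is $o_{\rm dens}(t^{-1/8+\delta})$. The counting step in Appendix~\ref{app:rates} is theirs, and the gain comes from the larger region.

\appendix

\section{Supporting Results for Section~\ref{sec:setup}}\label{app:prelim}

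\subsection{Proof of Lemma~\ref{lem:map}}
Since $a_3^2<4a_1a_5$, the polynomial $P(s)/s$ is positive on $\RR$. Hence $\varphi(s)/s$ is a positive polynomial with value $a_1^J$ at zero. Summing over singular values gives \eqref{eq:radial} and $\ip N{\Phi(N)}\ge\ell\psi(\norm N)$. Take $N=g+z$. As $\psi$ is $1$-Lipschitz, $\norm{\Phi}\le B$ and $\ell\le B$, we get \eqref{eq:align}. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}
Let $\varsigma$ be a singular value of $N$ and $s=\varsigma/(\norm N+\eps)$. Both $s^2$ and $|s-\varsigma/\eps|$ are at most $\varsigma\norm N/\eps^2$. Since $|\varphi(s)-a_1^Js|\le Cs^2$ on $[0,1]$, there is $C_0>0$ with $\norm{\Phi(N)-kN}\le C_0\norm N^2$ for all $N$. Put
\[
 \delta=\min\{1,k/(4C_0)\},\qquad \delta'=\min\{1,\ell\psi(\delta)/(4B+2k)\}.
\]

If $\norm z\le\delta'$ and $\norm g\le\delta$, then $h(g)=g$ and
\[
 \ip g{\Phi(g+z)}\ge k\norm g^2+k\ip gz-2C_0\norm g(\norm g^2+\norm z^2)
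 \ge\tfrac k2\norm g^2+k\ip gz-2C_0\norm g\norm z^r.
\]
This suffices because $k\norm g^2\ge\ell\psi(\norm g)$.

If $\norm z\le\delta'$ and $\norm g>\delta$, then \eqref{eq:align} gives the lower bound $\frac\ell2\psi(\norm g)+k\norm z$. This suffices because $\norm{h(g)}\le1$.

If $\norm z>\delta'$, use $\psi(\norm g)\le\norm g$ and $\norm{h(g)}\le\norm g$ to obtain
\[
 \tfrac\ell2\psi(\norm g)+k\ip{h(g)}z-\ip g{\Phi(g+z)}\le\norm g(2B+k\norm z)\le C\norm g\norm z^r.
\]
This covers all cases. \qed

\subsection{Elementary Estimates}
\begin{lemma}\label{lem:seq}
\begin{enumerate}
\item[(i)] Let $x_t\ge0$, let $\lambda_t>0$ be nonincreasing, and let $x_{t+1}\le x_t-u_t+y_t$. Then $\sum_{t\le T}\lambda_tu_t\le\lambda_1x_1+\sum_{t\le T}\lambda_ty_t$.
\item[(ii)] If $\lambda_t>0$ is monotone, then $|\sum_{t\le T}\lambda_t(x_{t+1}-x_t)|\le2\max\{\lambda_1,\lambda_T\}\sup_t|x_t|$.
\item[(iii)] Under \eqref{eq:schedule} with $q<1$, if $x_t\ge0$, $\gamma\ge0$ and $x_{t+1}\le\beta_tx_t+C\alpha_tt^{-\gamma}$, then $x_t=O(t^{-\gamma})$.
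\item[(iv)] If $x$ is a fixed matrix and $\EE Y=0$, then $\EE\norm{x+Y}^r\le\norm x^r+5\EE\norm Y^r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), sum $\lambda_tu_t\le\lambda_tx_t-\lambda_{t+1}x_{t+1}+\lambda_ty_t$. Part (ii) is summation by parts. In (iii), $y_t=t^\gamma x_t$ satisfies $y_{t+1}\le(1-\alpha_t/2)y_t+C\alpha_t$ for large $t$, because $1/t=o(\alpha_t)$. Hence $y_t$ is bounded.

Part (iv) is a standard inequality of von Bahr--Esseen type. The map $j(x)=\norm x^{r-2}x$ satisfies $\norm{j(x+y)-j(x)}\le5\norm y^{r-1}$. This follows from the triangle inequality when $\norm x\le2\norm y$. Otherwise the Jacobian of $j$ has norm at most $\norm y^{r-2}$ on the segment. Integration gives $\norm{x+y}^r\le\norm x^r+r\ip{j(x)}y+5\norm y^r$, and we take expectations.
\end{proof}

\section{Proofs for Section~\ref{sec:det}: Momentum Loops}\label{app:det}

\subsection{Realizing Prescribed Gradients}
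The next proof uses the conjugate construction from smooth interpolation~\cite{thg,alm,drori}.

\begin{lemma}\label{lem:realize}
Run \eqref{eq:muon} with a prescribed bounded sequence $G_t=g_t$. Suppose that, for some unit matrix $E$ and some $c,\lambda>0$,
\[
 \ip E{D_t}\ge c,\qquad \norm{g_{t+1}-g_t}\le\lambda\eta_t\qquad(t\ge1),
\]
and that $f_t=-\sum_{s<t}\eta_s\ip{g_s}{D_s}$ is bounded below. Then some $F$ satisfying Assumption~\ref{ass:F} with $L=8\lambda B/c^2$ has $\nabla F(W_t)=g_t$ for all $t$.
\end{lemma}
\begin{proof}
Fix $s,t$ and put $\Delta=W_t-W_s$. Let $S$ be the sum of $\eta_i$ over $\min\{s,t\}\le i<\max\{s,t\}$. Then $S\le\norm\Delta/c$. Since $c\le B$,
\[
 \norm{g_t-g_s}\le\lambda S\le\tfrac L8\norm\Delta,\qquad
 |f_t-f_s-\ip{g_s}\Delta|\le\lambda BS^2\le\tfrac L8\norm\Delta^2.
\]
Set $u_t=f_t+\frac L2\norm{W_t}^2$ and $V_t=g_t+LW_t$. As $3/8>81/256$,
\begin{equation}\label{eq:interp}
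 u_t-u_s-\ip{V_s}\Delta\ge\tfrac{3L}8\norm\Delta^2\ge\tfrac1{4L}\norm{V_t-V_s}^2.
\end{equation}
Let $f_*=\inf_t(f_t-\norm{g_t}^2/(2L))>-\infty$. The quadratics
\begin{align*}
 Q_t(X)&=u_t+\ip{V_t}{X-W_t}+L\norm{X-W_t}^2\\
 &=f_t+\ip{g_t}{X-W_t}+\tfrac L2\norm{X-W_t}^2+\tfrac L2\norm X^2\ \ge\ f_*+\tfrac L2\norm X^2
\end{align*}
have convex conjugates $Q_t^*(V)=\ip V{W_t}-u_t+\norm{V-V_t}^2/(4L)$. Thus $\Xi=\sup_tQ_t^*$ is $1/(2L)$-strongly convex and satisfies $\Xi(V)\le\norm V^2/(2L)-f_*$. By \eqref{eq:interp}, $\Xi(V_s)=Q_s^*(V_s)$, so $W_s=\nabla Q_s^*(V_s)\in\partial\Xi(V_s)$.

It follows that $\Xi^*$ is convex with $2L$-Lipschitz gradient, that $\nabla\Xi^*(W_s)=V_s$, and that $\Xi^*\ge f_*+\frac L2\norm\cdot^2$. Take $F=\Xi^*-\frac L2\norm\cdot^2$. Its gradient is $L$-Lipschitz by cocoercivity of $\nabla\Xi^*$.
\end{proof}

\subsection{A Loop with Nonzero Circulation}
Identify $(u,v)\in\RR^2$ with the matrix $\operatorname{diag}(u,v)$, padded with zeros, and let $E=(1,0)$. The map $\Phi$ preserves this plane and its open positive quadrant. On that quadrant, with $R=\sqrt{u^2+v^2}$,
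\[
 \operatorname{curl}\Phi(u,v)=\frac{uv}{R(R+\eps)^2}
 \Bigl[\varphi'\Bigl(\frac u{R+\eps}\Bigr)-\varphi'\Bigl(\frac v{R+\eps}\Bigr)\Bigr].
\]
This does not vanish identically. For $\eps>0$, the pair of arguments fills an open quarter disc and $\varphi'$ is a nonconstant polynomial. For $\eps=0$, write $\varphi'(s)=Q(s^2)$. Vanishing would give $Q(x)=Q(1-x)$, so the complex roots of $Q$ would have mean $1/2$. But with $d=5^J$, the polynomial $\varphi$ is a multiple of $s^d+\frac{da_3}{5a_5}s^{d-2}+\cdots$. The roots of $Q$ therefore have mean
\[
 -\frac{2a_3}{5a_5}\cdot\frac{d-2}{d-1}>0.94\cdot\frac34>\frac12.
\]

Choose a closed disc $\mathcal D$ in the open quadrant on which the curl is nonzero. Let $\mu:\RR\to\mathcal D$ be a smooth $1$-periodic parametrization of the concentric circle with one quarter of the radius. By Green's theorem, we can orient it so that
\[
 \Gamma=-\int_0^1\ip{\mu'(\tau)}{\Phi(\mu(\tau))}\,d\tau>0.
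\]
Then $-\ip{\mu'}{\Phi(\mu)}=\Gamma+\Psi'$ for a smooth periodic function $\Psi$. Put $c_1=\max\ip\mu{\Phi(\mu)}$.

\subsection{Proof of Proposition~\ref{prop:lag}}
Steps 1--4 assume $q\le1$.

\emph{Step 1: the prescribed motion.} If $q\ge p$, let $\rho_t=1$. Otherwise $\eps=0$, and we let $\rho_t=(t+t_0)^{q-p}$. Define
\[
 \kappa_t=\frac{\rho_{t-1}/\rho_t-1}{\alpha_t},\qquad
 K=\frac{c_1+2+2\norm\Psi_\infty/\alpha_0}\Gamma,\qquad \tau_t=K\sum_{s=1}^t\alpha_s.
\]
If $q\ge p$, then $\kappa_t=0$. If $q<p$, then $\kappa_t=O(t^{q-1})\to0$ and $\kappa_{t+1}-\kappa_t=O(t^{q-2})=O(\alpha_t)$. In that case we also have $\sup_t\kappa_t\to0$ as $t_0\to\infty$. In both cases the hypotheses give
\[
 \rho_t\alpha_t\le C\eta_t,\qquad \sum_t\eta_t\rho_t=\infty,
\]
and $\Lambda_t\rho_t$ is monotone.

Prescribe $M_t^\circ=\rho_t\mu(\tau_t)$ for $t\ge0$. The gradient that produces this momentum, and the input given by \eqref{eq:N}, satisfy
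\begin{align}
 g_t^\circ/\rho_t&=(1-\beta_t\kappa_t)\mu(\tau_{t-1})+K\int_0^1\mu'(\tau_{t-1}+sK\alpha_t)\,ds,\label{eq:loopg}\\
 N_t^\circ/\rho_t&=\mu(\tau_t)+\omega_t\bigl[\mu(\tau_t)-(1+\alpha_t\kappa_t)\mu(\tau_{t-1})\bigr].\label{eq:loopN}
\end{align}
For $t_0$ large, $N_t^\circ/\rho_t\in\mathcal D$ for all $t$. Moreover $D_t^\circ=\Phi(N_t^\circ/\rho_t)$, because either $\rho_t=1$ or $\Phi$ is scale invariant. Hence $\ip E{D_t^\circ}$ is bounded below by a positive constant. By \eqref{eq:loopg},
\begin{equation}\label{eq:loopreg}
 \norm{g_t^\circ}\le C\rho_t,\qquad \norm{g_{t+1}^\circ-g_t^\circ}\le C\rho_t\alpha_t.
\end{equation}

\emph{Step 2: ascent.} Replace $g_t^\circ/\rho_t$ by $(\mu+K\mu')(\tau_t)$, replace $N_t^\circ/\rho_t$ by $\mu(\tau_t)$, and replace $K\Psi'(\tau_t)$ by a difference quotient. Each replacement has error $O(\alpha_t+\kappa_t)$, and $\Phi$ is Lipschitz on $\mathcal D$. Therefore
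\begin{equation}\label{eq:ascent}
 -\ip{g_t^\circ}{D_t^\circ}\ge\rho_t\Bigl[K\Gamma-c_1-C(\alpha_t+\kappa_t)
 +\frac{\Psi(\tau_t)-\Psi(\tau_{t-1})}{\alpha_t}\Bigr].
\end{equation}
Let $U_T=\sum_{t\le T}\eta_t\rho_t$. For $s\le T$ we have $\Lambda_s\rho_s\le s\eta_s\rho_s/\alpha_0\le U_T/\alpha_0$. Multiply \eqref{eq:ascent} by $\eta_t$, sum, and apply Lemma~\ref{lem:seq}(ii). Since $\alpha_t+\kappa_t\to0$, the choice of $K$ gives
\[
 f_{T+1}^\circ:=-\sum_{t\le T}\eta_t\ip{g_t^\circ}{D_t^\circ}\ge U_T-C\longrightarrow\infty.
\]

\emph{Step 3: the case $p\le q\le1$.} Lemma~\ref{lem:realize} realizes $(g_t^\circ)$ as true gradients. If they tended to zero, so would $M_t^\circ$, since $\sum_t\alpha_t=\infty$. This is impossible because $M_t^\circ\in\mathcal D$.

\emph{Step 4: the case $q<p$, $\eps=0$.} Here $g_t^\circ\to0$, so we insert descents. Let $s_t=\sum_{i<t}\eta_i$. For points $y_j$ with $y_{j+1}>y_j+2$, set
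\[
 \chi_t=\sum_j(1-|s_t-y_j|)_+,\qquad g_t=g_t^\circ+\chi_tE,
\]
and keep the initial momentum $M_0^\circ$. Then $g_t$ is bounded, $\norm{g_{t+1}-g_t}\le C\eta_t$, and $\limsup_t\norm{g_t}=1$.

Let $z_t=\beta_tz_{t-1}+\alpha_t\chi_t$ with $z_0=0$. The new input is $N_t=N_t^\circ+\tilde z_tE$ with $0\le\tilde z_t\le z_{t-1}+\chi_t$. This addition cannot decrease the first coordinate of the normalized input, so $\inf_t\ip E{D_t}>0$. Since $\norm{N_t^\circ}/\rho_t$ is bounded away from zero, $\norm{D_t-D_t^\circ}\le C\tilde z_t/\rho_t$. With \eqref{eq:loopreg} this gives
\[
 |\ip{g_t}{D_t}-\ip{g_t^\circ}{D_t^\circ}|\le C(\chi_t+z_{t-1}).
\]
Lemma~\ref{lem:seq}(i), with weights $\Lambda_t$, yields $\sum_{t\le T}\eta_tz_{t-1}\le\sum_{t\le T}\eta_t\chi_t$. Each $j$ contributes at most $2+\eta_1$ to the last sum. Hence
\[
 f_{T+1}\ge f_{T+1}^\circ-C'\,\#\{j:y_j<s_T+1\},
\]
where $C'$ does not depend on the points $y_j$. Choose $y_j$ so large that $f_{T+1}^\circ\ge C'j$ whenever $s_T+1>y_j$. Then $f_t$ is bounded below, and Lemma~\ref{lem:realize} applies.

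\emph{Step 5: the case $q>1$.} A scalar example suffices; scalar instances embed in $\RR^{m\times n}$ through the $(1,1)$ entry. Put $\Pi=\prod_{t\ge2}\beta_t>0$ and $\delta=\alpha_0\Pi^3/2$. Take a smooth periodic $F$ with $F'(0)=-1$ and $F'\le\delta$, and start at $w_1=M_0=0$. Then $M_t\le\delta-\alpha_0\Pi$ for $t\ge1$. For $t\ge2$ we have $1-\bar\alpha_t\ge\beta_t^2\ge\Pi^2$, so $N_t\le-\delta$. Thus $w_t\to\infty$ with vanishing steps, and $\limsup_t|g_t|\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}
Multiplying $F$, $M_0$ and $\eps$ by the same positive number leaves the iterates unchanged, so assume $\eps=1$. Use \eqref{eq:loopg}--\eqref{eq:loopN} with $\alpha_t=\alpha=1-\beta$, $\rho_t=1$, $\kappa_t=0$ and $K=(c_1+1)/\Gamma$. The constants in \eqref{eq:loopreg} and \eqref{eq:ascent} now depend only on $J$. Choose $\beta_J$ so that $C\alpha\le1$ in \eqref{eq:ascent}. Summation gives $f_t^\circ\ge-2\norm\Psi_\infty\eta/\alpha$. Lemma~\ref{lem:realize} applies with $\lambda=C\alpha/\eta$ and yields a gradient Lipschitz constant of at most $C_J\alpha/\eta\le L$. The gradients do not tend to zero, as in Step~3. \qed

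\section{Proofs for Section~\ref{sec:stoch}: The Exact Region}\label{app:stoch}

\subsection{From Unbounded Ascent to Nonconvergence}
\begin{lemma}\label{lem:cliff}
Let $H:\RR\to\RR$ be bounded and Lipschitz, with $H=0$ on $(-\infty,0]$ and $\int_0^xH\to\infty$ as $x\to\infty$. For any $x_*>0$ there is an $F$ satisfying Assumption~\ref{ass:F} such that $F'\le H$, $F'=H$ on $(-\infty,x_*]$, and $\limsup_t|F'(w_t)|=\infty$ whenever $w_t\to\infty$ and $w_{t+1}-w_t\to0$.
\end{lemma}
\begin{proof}
Set $F(0)=0$ and $F'(x)=H(x)-\sum_{j\ge1}(j-|x-y_j|)_+$. The $j$th tent has area $j^2$. Place the tents in increasing order, with disjoint supports beyond $x_*$, so that $\int_0^xH\ge\sum_{i\le j}i^2$ for $x\ge y_j-j$. Then $F$ is bounded below and $F'$ is Lipschitz. For large $j$, some $w_t$ lies within distance one of $y_j$, and there $|F'(w_t)|\ge j-1-\sup|H|$.
\end{proof}

In the next two proofs we construct $H$ and the noise, take $F$ from Lemma~\ref{lem:cliff} with $x_*=w_1$, and show that $w_t\to\infty$ with probability at least $1/2$. The steps vanish because $|D_t|\le B$. In the scalar case $D_t$ has the sign of $N_t$, and its size is controlled by \eqref{eq:radial}.

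\subsection{Proof of Proposition~\ref{prop:bias}}
\emph{Step 1: the noise.} Let $\gamma=(r-1)q$ if $\eps>0$ and $\gamma=(1-1/r)q$ if $\eps=0$. Choose $A\ge1$ so large that $A'=1+4\log(1+A)$ satisfies $20BA'/A\le\ell/8$. Set
\[
 b_t=b_*(t+t_0)^{-\gamma},\qquad v_t=\frac{b_t}{b_t+\eps},\qquad S_t=\frac{A(b_t+\eps)}{\alpha_t}.
\]
Since $q<1$, we can fix $t_0\ge1$ so that $b_{t-1}/b_t\le1+\alpha_t/2$ for all $t\ge1$. Let $X_t$ be independent Bernoulli variables with means $\pi_t=b_t/S_t$, and let $\zeta_t=S_tX_t-b_t$. The noise is centered, and
\[
 \EE|\zeta_t|^r\le2b_tS_t^{r-1}\le2(A/\alpha_0)^{r-1}b_*(b_*+\eps)^{r-1}\le\sigma^r
\]
for small $b_*>0$. The hypothesis on $(p,q)$ says that $\sum_t\eta_tv_tb_t=\infty$.

\emph{Step 2: the slope.} The points $x_t=1+\frac\ell8\sum_{s<t}\eta_sv_s$ tend to infinity. Let $H$ vanish on $(-\infty,0]$ and interpolate the values $H(x_t)=b_t/2$ linearly. Then $H$ is bounded, and it is nonincreasing on $[1,\infty)$. It is Lipschitz because $b_t-b_{t+1}\le Cb_t/t\le C\eta_tv_t$. Its integral diverges because $\sum_t\eta_tv_tb_t=\infty$. Start from $w_1=1+10BA'\Lambda_1$ and $M_0=-b_1$.

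\emph{Step 3: the total effect of the spikes.} Define $z_0=0$ and
\[
 z_t=\beta_tz_{t-1}+\alpha_tS_tX_t,\qquad u_t=\frac{z_t}{b_t+\eps},\qquad y_t=\min\{1,u_t\}.
\]
Then $u_t\le(1-\alpha_t/2)u_{t-1}+AX_t$. By concavity of the logarithm,
\[
 \log(1+u_t)\le\log(1+u_{t-1})-\tfrac14\alpha_ty_{t-1}+X_t\log(1+A).
\]
Apply Lemma~\ref{lem:seq}(i) with weights $\Lambda_t$. Together with $y_t\le y_{t-1}+X_t$ and $\eta_t\le\Lambda_t$, it gives $\sum_{t\le T}\eta_ty_t\le A'\sum_{t\le T}\Lambda_tX_t$.

Since $e^x-1\le2x$ on $[0,1]$, the process $\exp\bigl(\Lambda_1^{-1}\sum_{t\le T}\Lambda_t(X_t-2\pi_t)\bigr)$ is a supermartingale. By Ville's inequality it stays below $e$ with probability at least $1-1/e$. On that event, using $\Lambda_t\pi_t=\eta_tv_t/A$,
\begin{equation}\label{eq:spikes}
 10B\sum_{t\le T}\eta_ty_t\le\frac\ell8\sum_{t\le T}\eta_tv_t+10BA'\Lambda_1\qquad\text{for all }T.
\end{equation}

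\emph{Step 4: ascent.} On this event we prove $w_t\ge x_t$ by induction. The case $t=1$ is clear. Suppose the claim holds for all $t\le T$. For these $t$ we have $g_t\le H(w_t)\le b_t/2$. Also
\[
 M_t-z_t=\beta_t(M_{t-1}-z_{t-1})+\alpha_t(g_t-b_t).
\]
Since $b_t$ is nonincreasing, $M_t-z_t\le-b_t/2$. By \eqref{eq:N}, $N_t\le-b_t/2+2z_t$.

If $z_t\le b_t/8$, then $N_t\le-b_t/4$ and $D_t\le-\ell v_t/4$. Otherwise $v_t\le8y_t$ and $D_t\le2Bz_t/(2z_t+\eps)\le8By_t$. In either case
\[
 D_t\le-\ell v_t/4+10By_t.
\]
Multiplying by $\eta_t$, summing and using \eqref{eq:spikes} gives $w_{T+1}\ge x_{T+1}$. Hence $w_t\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:ratchet}}
The hypotheses imply $q>0$ and $rq<2p-(2-r)q\le1$.

\emph{Step 1: noise and epochs.} Fix $b_*\in(0,1]$ with $2b_*\le\sigma^r$. Put $\pi_t=b_*\alpha_t^r$ and $b_t=b_*\alpha_t^{r-1}$. For $t<T_1$ let $\zeta_t=0$. For $t\ge T_1$ let $\zeta_t=b_t-X_t/\alpha_t$, where the $X_t$ are independent Bernoulli variables with means $\pi_t$. The noise is centered and $\EE|\zeta_t|^r\le2b_*$. Define $T_0=T_1$ and
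\begin{gather*}
 l_j=\lceil4\log(T_j)/\pi_{T_j}\rceil,\qquad T_{j+1}=T_j+2l_j\qquad(j\ge1),\\
 \delta=\frac\ell{128(1+4\eps)},\qquad d_j=\delta\Lambda_{T_j},\qquad \bar G=2d_1+b_{T_1}.
\end{gather*}
We have $l_j=o(T_j)$ because $rq<1$, and $b_t/\Lambda_t=O(t^{p-rq})\to0$. We can therefore choose $T_1\ge3$ so large that, for all $j\ge1$,
\begin{equation}\label{eq:epochs}
\begin{gathered}
 T_{j+1}\le2T_j,\qquad b_{T_{j-1}}\le d_j,\qquad \bar G\le\min\{1/4,\ \delta\eps/(4B)\},\\
 4\le1/\alpha_t\le l_j\quad(T_j\le t\le T_{j+1}).
\end{gathered}
\end{equation}
On $[T_j,T_j+l_j)$ we have $\pi_t\ge\pi_{T_j}/2$. The probability that $X_t=0$ throughout this interval is thus at most $T_j^{-2}$. With probability at least $1/2$, every such interval contains a time with $X_t=1$. We work on that event.

\emph{Step 2: the teeth.} Let $\Theta:[0,7]\to\RR$ interpolate linearly the points $(0,0)$, $(1,-1)$, $(2,-1)$, $(5,2)$, $(7,0)$. Then $\Theta(3)=0$ and $\int_0^7\Theta=2$. Put $x_1=0$ and $x_{j+1}=x_j+7d_j$. Let $H=0$ on $(-\infty,0]$ and
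\[
 H(x_j+d_ju)=d_j\Theta(u)\qquad(0\le u\le7).
\]
Spreading $d_j^2$ over the $2l_j$ iterations of epoch $j$ gives, for some $c>0$,
\[
 \sum_jd_j^2\ge c\sum_{t\ge T_1}\frac{t^{-2p+(2-r)q}}{\log t}=\infty.
\]
Hence $x_j\to\infty$ and $\int_0^xH\to\infty$. The function $H$ is $1$-Lipschitz and $|H|\le2d_1$.

Start from $w_1=3d_1$ and $M_0=0$. The iterate stays there until time $T_1$. At all times $G_t$, $M_t$ and $N_t$ are at most $\bar G$.

\emph{Step 3: barriers.} We claim that if $w_s\ge x_j+2d_j$ for some $s\ge T_{j-1}$, then $w_t\ge x_j+d_j$ for all $t\ge s$. Suppose not, and let $t$ be the first violation. Let $s'\in[s,t)$ be the last time with $w_{s'}\ge x_j+2d_j$. For $s'<i<t$ we have $H(w_i)=-d_j$, so $G_i\le0$ by \eqref{eq:epochs}. Thus $M_i^+\le\beta_iM_{i-1}^+$ and $N_i\le M_{i-1}^+$, where $x^+=\max\{x,0\}$. It follows that
\[
 \eta_iD_i\le\frac B\eps\eta_iM_{i-1}^+\le\frac B\eps\Lambda_{s'}(M_{i-1}^+-M_i^+).
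\]
Also $\eta_{s'}D_{s'}\le(B/\eps)\Lambda_{s'}\bar G$, and $\Lambda_{s'}\le2\Lambda_{T_j}$. Summing gives $w_{s'}-w_t\le4B\bar G\Lambda_{T_j}/\eps\le d_j$, a contradiction.

\emph{Step 4: each epoch passes a barrier.} We show by induction that $w\ge x_j+2d_j$ at some time in $[T_{j-1},T_j]$. This holds for $j=1$. Assume it for $j$, and choose $s\in[T_j,T_j+l_j)$ with $X_s=1$. Then $M_s\le\bar G-1$. Put $l=\lfloor1/(4\alpha_s)\rfloor$, so that $1/(8\alpha_{T_j})\le l\le l_j$. For $s<t\le s+l$, equation \eqref{eq:N} gives
\[
 N_t\le\bar G-(1-2\alpha_s)^l\le\bar G-\tfrac12\le-\tfrac14.
\]
At these times $D_t\le-\ell/(1+4\eps)$ and $\eta_t\ge\eta_{T_j}/2$. Hence $w_{s+l+1}-w_{s+1}\ge8d_j$. By Step~3,
\[
 w_{s+l+1}\ge x_j+9d_j\ge x_{j+1}+2d_{j+1},
\]
and $s+l+1\in[T_j,T_{j+1}]$. This closes the induction, and Step~3 now gives $w_t\to\infty$. \qed

\subsection{From Weighted Summability to the Last Iterate}
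The next lemma is a quantitative form of the slow-variation argument used in~\cite{bt,litan}.

\begin{lemma}\label{lem:tail}
For any $\eps\ge0$, if $\sum_t\eta_t=\infty$, the first assertion of \eqref{eq:concl} implies the other two.
\end{lemma}
\begin{proof}
Put $Z_t=\sum_{s\ge t}\eta_s\psi(\norm{g_s})$ and suppose $x=\norm{g_t}>0$. Let $t'$ be the first index with $\sum_{s=t}^{t'}\eta_s\ge x/(2LB)$. Since $\norm{g_{s+1}-g_s}\le LB\eta_s$, we have $\norm{g_s}\ge x/2$ for $t\le s\le t'$. As $\psi$ is increasing and $\psi(x/2)\ge\psi(x)/4$, this gives $x^3/(x+\eps)\le8LBZ_t$. Considering $x\ge\eps$ and $x<\eps$ separately, and using that $Z_t$ is nonincreasing, we obtain
\[
 \sup_{s\ge t}\norm{g_s}^2\le16LBZ_t+(16LB\eps Z_t)^{2/3}.
\]
Finally, $\EE Z_1<\infty$ implies that $Z_t\to0$ almost surely and in mean.
\end{proof}

\subsection{Separating Noise from Lag}
Let $\xi_1=0$ and define
\[
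 \xi_{t+1}=\beta_t\xi_t+\alpha_t\zeta_t,\qquad e_t=M_{t-1}-\xi_t-g_t,\qquad
 \nu_t=(1-\bar\alpha_t)\xi_t+\bar\alpha_t\zeta_t.
\]
The matrices $g_t,\xi_t,e_t$ are $\calF_{t-1}$-measurable, and
\begin{equation}\label{eq:split}
 N_t=g_t+(1-\bar\alpha_t)e_t+\nu_t,\qquad e_{t+1}=\beta_te_t+g_t-g_{t+1}.
\end{equation}
Smoothness and the conditional form of Lemma~\ref{lem:seq}(iv) give
\begin{gather}
 \norm{e_{t+1}}\le\beta_t\norm{e_t}+\alpha_tL\Lambda_t\norm{D_t},\label{eq:lag}\\
 \EE[\norm{\xi_{t+1}}^r\mid\calF_{t-1}]\le\beta_t\norm{\xi_t}^r+C\alpha_t^r,\qquad
 \EE[\norm{\nu_t}^r\mid\calF_{t-1}]\le\norm{\xi_t}^r+C\alpha_t^r.\label{eq:moments}
\end{gather}
In particular $\sup_t\EE\norm{\xi_t}^r<\infty$. For each fixed $t$, the matrices $W_t,g_t,e_t$ are bounded by deterministic constants, so all expectations below are finite.

\subsection{Proof of Theorem~\ref{thm:general}}
Write $\psi_t=\psi(\norm{g_t})$ and $\Sigma_T=\sum_{t\le T}\eta_t\EE\psi_t$. Call a sequence of nonnegative integrable random variables $y_t$ \emph{negligible} if for every $\delta>0$ there is $C_\delta$ with
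\[
 \sum_{t\le T}\eta_t\EE y_t\le\delta\Sigma_T+C_\delta\qquad\text{for all }T.
\]
Sums and bounded multiples of negligible sequences are negligible. If $\bar y_t\to0$ is deterministic and nonnegative, then $\bar y_t\psi_t$ is negligible. We also use the following rule for such $\bar y_t$:
\begin{equation}\label{eq:rule}
 0\le y_t\le\bar y_t\ \text{ and }\ y_t^2\text{ negligible}\quad\Longrightarrow\quad\norm{g_t}y_t\text{ negligible}.
\end{equation}
Indeed, $x^2=(x+\eps)\psi(x)$ gives $x\le\psi(x)+\sqrt{\eps\psi(x)}$. Therefore $xy\le(y+\delta)\psi(x)+\eps y^2/(4\delta)$ for every $\delta>0$.

\emph{Step 1: filtered noise.} Apply Lemma~\ref{lem:seq}(i) to the expectation of the first inequality in \eqref{eq:moments}, with weights $\Lambda_t^2$:
\[
 \sum_t\eta_t\Lambda_t\EE\norm{\xi_t}^r\le C\sum_t\Lambda_t^2\alpha_t^r=C\sum_t\eta_t^2\alpha_t^{r-2}<\infty.
\]
Since $\eta_t\le\Lambda_t$, a second use of \eqref{eq:moments} shows that $\Lambda_t\norm{\xi_{t+1}}^r$ and $\Lambda_t\norm{\nu_t}^r$ are negligible.

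\emph{Step 2: lag and update size.} We have $\sum_t\alpha_t\ge\Lambda_1^{-1}\sum_t\eta_t=\infty$ and $\Lambda_t\to0$. So \eqref{eq:lag} bounds $\norm{e_t}$ by a deterministic sequence tending to zero. By \eqref{eq:radial} and \eqref{eq:split},
\begin{equation}\label{eq:D}
 \norm{D_t}^2\le C\min\{1,\norm{N_t}^2\}\le C(\psi_t+\norm{e_t}^2+\norm{\nu_t}^r).
\end{equation}
Here we used $\min\{1,x^2\}\le(1+\eps)\psi(x)$ and $\min\{1,x^2\}\le x^r$. By convexity, \eqref{eq:lag} gives $\norm{e_{t+1}}^2\le\beta_t\norm{e_t}^2+\alpha_tL^2\Lambda_t^2\norm{D_t}^2$. Lemma~\ref{lem:seq}(i), with weights $\Lambda_t$, then yields
\[
 \sum_{t\le T}\eta_t\EE\norm{e_t}^2\le C+C\sum_{t\le T}\eta_t\Lambda_t^2\,\EE(\psi_t+\norm{e_t}^2+\norm{\nu_t}^r).
\]
For all but finitely many $t$ we have $C\Lambda_t^2\le1/2$, so the lag terms on the right can be moved to the left. Thus $\norm{e_t}^2$ is negligible. By \eqref{eq:rule} and \eqref{eq:D}, so are $\norm{g_t}\norm{e_t}$ and $\Lambda_t\norm{D_t}^2$.

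\emph{Step 3: the nonlinear remainder.} By \eqref{eq:sums} and \eqref{eq:rule}, $\alpha_t^{r-1}\norm{g_t}$ is negligible. Let $x_t=\EE[\norm{g_t}\norm{\xi_t}^r]$. Using $\norm{g_{t+1}}\le\norm{g_t}+LB\eta_t$ and then \eqref{eq:moments},
\[
 x_{t+1}\le\beta_tx_t+C\alpha_t^r\EE\norm{g_t}+LB\eta_t\EE\norm{\xi_{t+1}}^r.
\]
Since $x_1=0$, Lemma~\ref{lem:seq}(i) with weights $\Lambda_t$ gives
\[
 \sum_{t\le T}\eta_tx_t\le C\sum_{t\le T}\eta_t\,\EE\bigl(\alpha_t^{r-1}\norm{g_t}+\Lambda_t\norm{\xi_{t+1}}^r\bigr).
\]
Hence $\norm{g_t}\norm{\xi_t}^r$ is negligible. By \eqref{eq:moments}, so is $\norm{g_t}\norm{\nu_t}^r$.

\emph{Step 4: the linear term.} Put $h_t=h(g_t)$ and $c_t=\EE\ip{h_t}{\xi_t}$. The sequence $c_t$ is bounded. Conditional unbiasedness gives
\[
 \EE\ip{h_t}{\nu_t}=(1-\bar\alpha_t)c_t,\qquad c_{t+1}=\beta_tc_t+\EE\ip{h_{t+1}-h_t}{\xi_{t+1}}.
\]
Consequently
\[
 \eta_t\EE\ip{h_t}{\nu_t}=\Lambda_t(c_t-c_{t+1})+\Lambda_t\EE\ip{h_{t+1}-h_t}{\xi_{t+1}}-\eta_t\bar\alpha_tc_t.
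\]
The first term has bounded partial sums by Lemma~\ref{lem:seq}(ii). The map $h$ is the projection onto the unit ball, so $\norm{h_{t+1}-h_t}\le L\eta_t\norm{D_t}$. For $0\le x\le B$ and $y\ge0$ we have $xy\le x^2+B^{2-r}y^r$, as one sees from the cases $y\le x$ and $y>x$. The second term is therefore at most
\[
 C\eta_t\Lambda_t\EE(\norm{D_t}^2+\norm{\xi_{t+1}}^r)
\]
in absolute value. For the third term, $\norm{h_t}\le\norm{g_t}$ and $\norm{\xi_t}\le1+\norm{\xi_t}^r$ give $\bar\alpha_t|c_t|\le2\alpha_t^{r-1}\EE\norm{g_t}+2x_t$. By Steps 1--3, for every $\delta>0$,
\begin{equation}\label{eq:lin}
 \Bigl|\sum_{t\le T}\eta_t\EE\ip{h_t}{\nu_t}\Bigr|\le\delta\Sigma_T+C_\delta.
\end{equation}

\emph{Step 5: descent.} Apply Lemma~\ref{lem:linear} with $z=(1-\bar\alpha_t)e_t+\nu_t$. Since $e_t$ is uniformly bounded, $\norm z^r\le C\norm{e_t}+2\norm{\nu_t}^r$. Smoothness and $\eta_t\le\Lambda_t$ give
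\[
 F(W_{t+1})-F(W_t)\le-\frac\ell2\eta_t\psi_t-k\eta_t\ip{h_t}{\nu_t}
 +C\eta_t\bigl(\norm{g_t}\norm{e_t}+\norm{g_t}\norm{\nu_t}^r+\Lambda_t\norm{D_t}^2\bigr).
\]
The bracket is negligible. Take expectations, sum, and use \eqref{eq:lin} with $\delta$ small. This gives $\frac\ell2\Sigma_T\le F(W_1)-\inf F+\frac\ell4\Sigma_T+C$. Thus $\sup_T\Sigma_T<\infty$, and Lemma~\ref{lem:tail} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Part (a).} Both regions imply $0<q<p\le1$. For $\eps>0$, the remaining inequalities in \eqref{eq:Rplus} are exactly \eqref{eq:sums}, so Theorem~\ref{thm:general} applies.

For $\eps=0$, apply Lemma~\ref{lem:seq}(iii) to \eqref{eq:lag} and \eqref{eq:moments}. This gives $\EE\norm{e_t}=O(t^{q-p})$ and $\EE\norm{\nu_t}^r=O(t^{-(r-1)q})$. By \eqref{eq:align}, \eqref{eq:split} and smoothness,
\[
 \EE F(W_{t+1})-\EE F(W_t)\le-\ell\eta_t\EE\norm{g_t}+O\bigl(t^{q-2p}+t^{-p-(1-1/r)q}\bigr).
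\]
The error is summable on $\calR_0$, and Lemma~\ref{lem:tail} applies.

\emph{Part (b).} If $p>1$, take exact gradients, $F(w)=w^2/2$ and $w_1>B\sum_t\eta_t$. If $p\le1$ and $q\ge p$, use Proposition~\ref{prop:lag}.

Now let $q<p\le1$. If the middle condition in \eqref{eq:Rplus} or \eqref{eq:Rzero} fails, use Proposition~\ref{prop:bias}. Otherwise $q>0$ and the last condition fails. For $\eps=0$ this is covered by Proposition~\ref{prop:lag}. For $\eps>0$ we have $2p-(2-r)q\le1<p+2(r-1)q$. This implies $p<rq$, so Proposition~\ref{prop:ratchet} applies. \qed

\section{Proofs for Section~\ref{sec:rates}: Rate Exponents}\label{app:rates}

\subsection{Proof of Proposition~\ref{prop:slow}}
Run \eqref{eq:muon} from $w_1=0$ and $M_0=-1$ with $G_t=-t^{-\gamma}$. Then $-N_t\ge t^{-\gamma}$, since $-N_t$ is an average of numbers that are at least $t^{-\gamma}$. Lemma~\ref{lem:seq}(iii) gives $-N_t=O(t^{-\gamma})$. By \eqref{eq:radial}, the increment $w_{t+1}-w_t$ is positive, of exact order $t^{-p-\gamma}$ for $\eps>0$ and $t^{-p}$ for $\eps=0$.

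Let $F'$ interpolate the values $F'(w_t)=-t^{-\gamma}$ linearly. Extend it by $-1$ to the left of $w_1$, and by $0$ from $\lim_tw_t$ onward if that limit is finite. Consecutive values differ by $O(t^{-1-\gamma})$, so $F'$ is Lipschitz. The function $F$ is nonincreasing, and its total decrease to the right of $w_1$ is at most $\sum_tt^{-\gamma}(w_{t+1}-w_t)$. This sum is finite because $\gamma>\gamma_*$. \qed

\subsection{Proof of Theorem~\ref{thm:density}}
Let $s=2$ if $\eps>0$ and $s=1$ if $\eps=0$. By \eqref{eq:concl}, the numbers $y_t=t^{-p}\norm{g_t}^s$ are almost surely summable. If $\norm{g_t}>ct^{-\gamma_*}$, then $ty_t>c^s$. The proportion of such $t\le T$ is at most $c^{-s}T^{-1}\sum_{t\le T}ty_t$, which tends to zero by Kronecker's lemma.

For $\eps>0$, add the last two inequalities of \eqref{eq:Rplus} with weights $2-r$ and $2(r-1)$. This gives $p>r/(3r-2)$, and every such $p\le1$ is admissible with $q=1/(3r-2)$. For $\eps=0$, the weights $r$ and $r-1$ in \eqref{eq:Rzero} give $p>(2r-1)/(3r-2)$, and every such $p\le1$ is admissible with $q=r/(3r-2)$. In both cases $\sup\gamma_*=(r-1)/(3r-2)$. \qed

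\begin{thebibliography}{99}
\small
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.
\bibitem{alm} D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{Journal of Functional Analysis}, 274, 2018.
\bibitem{beretti} T. Beretti, S. Dereich, T. Do, and A. Jentzen. Optimal higher order convergence rates for the MUON optimizer. arXiv:2611.15825, 2026.
\bibitem{bt} D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM Journal on Optimization}, 10, 2000.
\bibitem{choudhury} S. Choudhury, X. Cheng, M. Tak\'a\v{c}, S. Na, and M. Kolar. Muon with Nesterov momentum: Heavy-tailed noise and (randomized) inexact polar decomposition. arXiv:2605.06884, 2026.
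\bibitem{cm} A. Cutkosky and H. Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
\bibitem{do} T. Do, S. Dereich, and A. Jentzen. On MUON optimization: From non-convergence to an error analysis with Polar Express and the Newton--Schulz polynomial from implementations. arXiv:2608.04607, 2026.
\bibitem{drori} Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. \emph{ICML}, 2020.
\bibitem{gitman} I. Gitman, H. Lang, P. Zhang, and L. Xiao. Understanding the role of momentum in stochastic gradient methods. \emph{NeurIPS}, 2019.
\bibitem{jordan} K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. \url{https://kellerjordan.github.io/posts/muon/}, 2024.
\bibitem{koloskova} A. Koloskova, H. Hendrikx, and S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. \emph{ICML}, 2023.
\bibitem{ky} H. J. Kushner and G. G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.
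\bibitem{litan} P. Li and V. Y. F. Tan. Last-iterate stationarity of Muon with finitely many Newton-Schulz iterations. arXiv:2610.34158, 2026.
\bibitem{moonlight} J. Liu et al. Muon is scalable for LLM training. arXiv:2502.16982, 2025.
\bibitem{liuzhou} Z. Liu and Z. Zhou. Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. arXiv:2412.19529.
\bibitem{peng} H. Peng, H. Wang, and Y. Yu. Convergence of practical Muon with finite Newton--Schulz iterations and Nesterov momentum. arXiv:2609.39595, 2026.
\bibitem{peyre} G. Peyr\'e. Muon dynamics as a spectral Wasserstein flow. arXiv:2604.04891, 2026.
\bibitem{reimann} P. Reimann. Brownian motors: Noisy transport far from equilibrium. \emph{Physics Reports}, 361, 2002.
\bibitem{thg} A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. \emph{SIAM Journal on Optimization}, 27, 2017.
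\bibitem{wang} H. Wang, Y. Wu, M. Liwang, X. Yi, and Y. Hong. Convergence of practical Muon. arXiv:2609.33152, 2026.
\bibitem{zhang} J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? \emph{NeurIPS}, 2020.
\end{thebibliography}

\end{document}
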